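\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cost}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1.}}

\title{Completing the Square: A Short Proof of Optimality\\ for Activity Maximization in Social Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A social platform that pays for a few posts can set off many more. At what rate should it pay for them? For Hawkes dynamics and quadratic losses, Zarezade, De, Rabiee and Gomez-Rodriguez answered this question with an explicit affine feedback, on which their algorithm \textsc{Cheshire} is based. In this paper, we give a short and complete proof of their theorem without dynamic programming. We rewrite its two differential equations in terms of the coefficients of the feedback. In this form, they show that the cost of every control is a constant plus a square, and that the feedback is nonnegative. We also make explicit the hypotheses that the original derivation uses tacitly, and show by examples that they cannot be dropped.
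\end{abstract}

\section{Introduction}

Posts in a social network provoke replies and shares, which provoke further ones in turn. A platform can therefore raise the activity of all its users by rewarding a few of them for acting. Since rewards are costly, one is led to ask whom to reward, and when, in view of the activity observed so far.

Farajtabar et al.\ treated questions of this kind for Hawkes processes, first with deterministic incentives~\cite{shaping} and then with incentives revised in stages~\cite{multistage}. Zarezade et al.~\cite{cheshire} allowed the incentives to react continuously. Their main theorem, which closes Section~4 of~\cite{cheshire} and is Theorem~11 of the extended version~\cite{steering}, gives the optimal rate of incentivized actions as an affine function of the users' intensities.

Their derivation is the only proof of this theorem that we know of, and it has five steps. It establishes Bellman's principle for the optimal cost-to-go, and differentiates this unknown function to reach a Hamilton--Jacobi--Bellman (HJB) equation. It compares two controlled processes to show that the minimizer is nonnegative. It then classifies the polynomial solutions of the HJB equation, and finally appeals to the Stone--Weierstrass theorem. The finiteness and smoothness of the cost-to-go are assumed throughout, and Lemma~10 of~\cite{steering} asserts uniqueness of the solution only among polynomials.

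In this paper, we never introduce the cost-to-go. We regroup the ordinary differential equations in the statement of the theorem (Eq.~\ref{eq:key}) and read off two facts:
\begin{itemize}
\item[I.] The cost of any control is a constant plus its squared distance from the proposed feedback. To see this, we follow one explicit quadratic function along a path.
\item[II.] The coefficients of the feedback are nonnegative, because the regrouped equations preserve signs. No probability is involved here.
\end{itemize}
A Gronwall estimate, which justifies taking expectations, completes the proof. The three arguments (Appendices~\ref{app:moment}--\ref{app:sign}) take about a page together. They also give the optimal cost, uniqueness and nonexplosion, and they cover competitors that depend on the entire past.

\subsection{Further related work}

The model, the feedback and the differential equations are due to Zarezade et al.~\cite{cheshire}, and the quadratic function that we follow is the one they propose as the cost-to-go. The survey by Lima~\cite{lima} also presents the result through the Bellman equation.

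Completion of squares is the classical way to verify a linear-quadratic regulator~\cite{brockett,yongzhou}, and we claim no novelty for the device. Linear-quadratic problems with jumps are treated, for example, by Li and Shi~\cite{lishi}. There, the jumps arrive at a fixed rate and the control is unconstrained. Here, the control is itself a jump rate, so its sign has to be established. Hern\'andez-Hern\'andez et al.~\cite{martingale} give general verification theorems that allow controlled jump rates. Our proof needs no such theorem.

Our sign argument is an elementary case of the invariance of a closed set under a flow, an idea that goes back to Nagumo~\cite{nagumo}. Entrywise nonnegative solutions are also familiar for Riccati equations associated with $M$-matrices~\cite{guoyu}. Finally, Proposition~\ref{prop:exist}, which supplements the theorem, uses the classical linearization of the Riccati equation~\cite{reid}.

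\section{Preliminaries}

In this section, we recall the two facts about point processes that we use, and then the model of user actions. We fix a finite window $[t_0,t_f]$, and integrals without limits are over $(t_0,t_f]$. Inequalities between vectors or matrices are entrywise, $|\cdot|$ is the $\ell_1$ norm, and $\diag(B)$ is the vector of diagonal entries of $B$. The letter $C$ denotes a finite deterministic constant that may change from line to line.

\subsection{Temporal point processes}

A multidimensional counting process $Z$ on a filtered probability space records in $Z_i(t)$ the number of events of type $i$ in $(t_0,t]$. No two events are simultaneous. By definition~\cite{bremaud}, a predictable process $r\ge0$ is the \emph{intensity} of $Z$ if
\begin{equation}\label{eq:intensity}
\E\int h(t)^T\,dZ(t)=\E\int h(t)^Tr(t)\,dt
\end{equation}
for every predictable $h\ge0$. By linearity, Eq.~\ref{eq:intensity} also holds for signed predictable $h$ with $\E\int|h|\,|r|\,dt<\infty$.

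Conversely, suppose that a measurable rule prescribes nonnegative rates as functions of time and of the earlier events, and that these rates are bounded on the window for each finite history. Drawing the events one after another then produces a counting process with this intensity, up to the time, if any, at which the events accumulate~\cite{jacod}.

\subsection{Modeling actions in social networks}

Let $N_i(t)$ count the organic actions of user $i\in\{1,\dots,n\}$. In the Hawkes model with exponential kernel~\cite{hawkes,shaping}, $N$ has intensity $\lambda(t^-)$, where $\lambda$ is right-continuous and starts from a given $\lambda(t_0)=\lambda_0\ge0$. Between actions, $\lambda$ relaxes at rate $\omega\ge0$ towards a baseline $\mu_0\ge0$. An action of user $i$ adds to $\lambda$ the $i$-th column $a_i$ of an influence matrix $A\ge0$. We impose no stability condition on $A$.

\section{Problem Formulation}

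In this section, we add incentives to the model and state the problem posed in~\cite{cheshire}.

\subsection{Steering the actions}

A second counting process $M$, with intensity $u\ge0$, records the incentivized actions. These excite the network just as organic ones do:
\begin{equation}\label{eq:dyn}
d\lambda(t)=\omega\big(\mu_0-\lambda(t)\big)\,dt+A\,dN(t)+A\,dM(t).
\end{equation}
Let $K(t)=|N(t)|+|M(t)|$ be the total number of actions. Since each action adds a column of $A$ and the drift moves $\lambda$ towards $\mu_0$, we have
\begin{equation}\label{eq:growth}
\lambda(t)\ge0,\qquad|\lambda(t)|\le C\big(1+K(t)\big).
\end{equation}
A \emph{control} is a predictable $u\ge0$, together with a counting process $(N,M)$ that has intensity $(\lambda(t^-),u(t))$ and finitely many events in the window. It may depend on the whole past and on additional randomness. As is usual in linear-quadratic control~\cite{lishi,yongzhou}, we call it \emph{admissible} if $\E\int|u|^2\,dt<\infty$.

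\subsection{The activity maximization problem}

Let $Q$, $F$ and $S$ be symmetric matrices, with $Q,F\ge0$ and $S$ invertible. The problem is to minimize, over admissible controls,
\begin{equation}\label{eq:cost}
\cost(u)=\E\Big[-\tfrac12\lambda(t_f)^TF\lambda(t_f)+\int\big(-\tfrac12\lambda^TQ\lambda+\tfrac12u^TSu\big)\,dt\Big].
\end{equation}
For positive definite $S$, admissibility says exactly that the expected price of the incentives is finite.

\section{Optimality of the Feedback}\label{sec:main}

In this section, we recall the feedback, regroup the equations that define it, and deduce its optimality from three lemmas.

Following~\cite{cheshire}, let $H$ and $g$ solve
\begin{equation}\label{eq:ode}
\begin{aligned}
\dot H&=(\omega I-A)^TH+H(\omega I-A)+HAS^{-1}A^TH+Q,\\
\dot g&=\big[\omega I-A^T+HAS^{-1}A^T\big]g-\omega H\mu_0+\tfrac12\big[HAS^{-1}-I\big]\diag(A^THA),
\end{aligned}
\end{equation}
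with $H(t_f)=-F$ and $g(t_f)=0$. Throughout this section the solution is taken to exist on $[t_0,t_f]$, since otherwise the feedback is undefined (see Section~\ref{sec:window}). The matrix $H$ is symmetric, because $H^T$ solves the same equation. Put
\begin{equation}\label{eq:gain}
G=-S^{-1}A^TH,\qquad c=-S^{-1}\big[A^Tg+\tfrac12\diag(A^THA)\big],\qquad v(t)=c(t)+G(t)\lambda(t^-).
\end{equation}
Under any control, $v(t)$ is the rate that the feedback recommends in the current state. Since $A^TH=-SG$ and $HAS^{-1}=-G^T$, Eq.~\ref{eq:ode} reads
\begin{equation}\label{eq:key}
\boxed{\;
\begin{aligned}
\dot H-2\omega H&=Q+SG+G^TS+G^TSG,\\
\dot g-\omega g+\omega H\mu_0&=Sc+G^TSc.
\end{aligned}\;}
\end{equation}

First, we make sure that the expectations we need are finite (proven in Appendix~\ref{app:moment}):

\begin{lemma}\label{lem:moment}
We have $\E K(t_f)^2<\infty$ under every admissible control. The same holds under every nonnegative rule with $|u(t)|\le C(1+K(t^-))$, and such a rule therefore defines an admissible control.
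\end{lemma}

Next, observe that the right-hand sides of Eq.~\ref{eq:key} are the quadratic and linear coefficients, in $\lambda$, of $\frac12\lambda^TQ\lambda+v^TS\lambda+\frac12v^TSv$. This lets us complete the square (proven in Appendix~\ref{app:square}):

\begin{lemma}\label{lem:square}
Every admissible control satisfies
\begin{equation}\label{eq:square}
\cost(u)=\cost_0+\tfrac12\,\E\int(u-v)^TS\,(u-v)\,dt,
\end{equation}
where $\cost_0=\frac12\lambda_0^TH(t_0)\lambda_0+g(t_0)^T\lambda_0+\int\big(\omega\mu_0^Tg-\frac12c^TSc\big)\,dt$ does not depend on the control.
\end{lemma}

It remains to see that $v$ can serve as an intensity. The reason is that the right-hand sides of Eq.~\ref{eq:key} contain no minus sign (proven in Appendix~\ref{app:sign}):

\begin{lemma}\label{lem:sign}
If $S^{-1}\ge0$, then $H\le0$ and $g\le0$ on $[t_0,t_f]$. Hence $G\ge0$ and $c\ge0$.
\end{lemma}

Together, the lemmas give the theorem of Zarezade et al.

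\begin{theorem}\label{thm:main}
Let $S$ be positive definite, let $(H,g)$ solve Eq.~\ref{eq:ode} on $[t_0,t_f]$, and consider the feedback
\begin{equation}\label{eq:opt}
u^*(t)=-S^{-1}\big[A^Tg(t)+A^TH(t)\lambda(t^-)+\tfrac12\diag(A^TH(t)A)\big].
\end{equation}
If $S$ is diagonal, or more generally if $S^{-1}\ge0$, then $u^*$ is an admissible control and minimizes Eq.~\ref{eq:cost}. The minimum is $\cost_0$, and an admissible control attains it if and only if it obeys Eq.~\ref{eq:opt} $dt\otimes d\mathbb{P}$-almost everywhere. For every other positive definite $S$, the same conclusions hold whenever Eq.~\ref{eq:opt} defines an intensity at all, that is, whenever it stays nonnegative along the process that it generates.
\end{theorem}

\begin{proof}
Eq.~\ref{eq:opt} is the rule $u=v$. It is nonnegative, by Lemma~\ref{lem:sign} and $\lambda\ge0$ in the first case and by assumption in the second. By Eq.~\ref{eq:growth} it is bounded by $C(1+K(t^-))$, so it is admissible by Lemma~\ref{lem:moment}. Since $S$ is positive definite, Lemma~\ref{lem:square} gives $\cost(u)\ge\cost_0$ for every admissible $u$, with equality exactly when $u=v$ almost everywhere.
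\end{proof}

\section{Examples}

In this section, we show that the hypotheses of Theorem~\ref{thm:main} belong to the result and are not a price paid for the shorter proof.

\subsection{Examples on the matrix $S$}

In~\cite{cheshire}, $S$ is introduced as a symmetric matrix with nonnegative entries and is taken to be diagonal in practice. The derivation there uses two further properties. It treats a stationary point in $u$ as a minimum, which requires $S$ to be positive definite. It also infers $u^*\ge0$ from $Su^*\ge0$, which requires $S^{-1}\ge0$. These are precisely the hypotheses of the first part of Theorem~\ref{thm:main}. The assumption $S\ge0$ alone does not suffice, as the next two examples show. In both, $n=2$ and the window is short enough for $H$ to exist.

\xhdr{The feedback can be negative}
Let $A=I$, $F=\left(\begin{smallmatrix}1&0\\0&0\end{smallmatrix}\right)$ and $S=\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$, which is positive definite. Under any control,
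\[
v(t_f)=\tfrac13\big(\lambda_1(t_f^-)+\tfrac12\big)\,(2,-1)^T .
\]
By left continuity, on every path $v_2$ is negative on an interval ending at $t_f$. Thus no control obeys Eq.~\ref{eq:opt}.

\xhdr{The feedback can be nonnegative but not optimal}
Let $\one=(1,1)^T$, $A=\one\one^T$, $F=I$ and $S=\left(\begin{smallmatrix}1&2\\2&1\end{smallmatrix}\right)$, which is indefinite. The columns of $A$ are equal and $S\one=3\cdot\one$, so $v=\alpha\one$ for a scalar $\alpha$ that is affine in $\lambda(t^-)$. All entries of $c(t_f)$ and $G(t_f)$ equal $\frac13$, so $\alpha>0$ on a short window. By Lemma~\ref{lem:moment}, the rules $u=v$ and $u=(2\alpha,0)^T$ are both admissible. By Lemma~\ref{lem:square}, the first costs $\cost_0$ and the second costs $\cost_0-\E\int\alpha^2\,dt<\cost_0$.

\subsection{An example on the length of the window}\label{sec:window}

Take $n=1$, $A=\omega=S=Q=1$ and $F=0$. Then $\dot H=H^2+1$, so $H(t)=-\tan(t_f-t)$, and Eq.~\ref{eq:opt} is undefined on windows of length at least $\pi/2$. For diagonal $S$, this happens only when there is no optimal control to describe. The following statement is not used in the proof of Theorem~\ref{thm:main} (proven in Appendix~\ref{app:exist}):

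\begin{proposition}\label{prop:exist}
Let $S$ be diagonal and positive definite. Then Eq.~\ref{eq:ode} has a solution on $[t_0,t_f]$ if and only if $\cost$ is bounded below on the admissible controls.
\end{proposition}

\section{Conclusions}

We have derived the optimality of the \textsc{Cheshire} feedback from one regrouping of its defining equations, which both completes a square and preserves signs. For positive diagonal $S$ the outcome is a dichotomy: either the cost is unbounded below, or Eq.~\ref{eq:opt} is well defined and is the unique optimal rule.

Eq.~\ref{eq:square} also gives the exact excess cost of any other admissible policy, such as one computed from a numerical solution of Eq.~\ref{eq:ode}. It remains valid when $S$ couples the users and $v$ has negative entries. Finding the optimal control in that case, where the constraint $u\ge0$ matters, is a natural problem for future work.

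\appendix

\section{Proof of Lemma~\ref{lem:moment}}\label{app:moment}

Fix an integer $k$, and let $y(t)=\E\,(1+\min\{K(t),k\})^2$. An action at time $s$ raises $(1+\min\{K,k\})^2$ by at most $3h(s)$, where $h(s)=(1+K(s^-))\,\mathbb{I}\{K(s^-)<k\}$. So Eq.~\ref{eq:intensity} gives
\[
y(t)\le1+3\,\E\int_{t_0}^th\,\big(|\lambda|+|u|\big)\,ds .
\]
By Eq.~\ref{eq:growth}, $h|\lambda|\le Ch^2$ for almost every $s$. For an admissible control we use $h|u|\le h^2+|u|^2$, and for a rule of linear growth we use $h|u|\le Ch^2$. Since $\E\,h(s)^2\le y(s)$, in both cases
\[
y(t)\le C+C\int_{t_0}^ty(s)\,ds,
\]
with $C$ independent of $k$. The function $y$ is bounded, so Gronwall's inequality gives $y(t_f)\le Ce^{C(t_f-t_0)}$. Letting $k\to\infty$ yields $\E K(t_f)^2<\infty$. In particular, under a rule of linear growth the actions do not accumulate and $\E\int|u|^2\,dt<\infty$. \qed

\section{Proof of Lemma~\ref{lem:square}}\label{app:square}

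Define
\begin{equation}\label{eq:W}
W(t)=\tfrac12\lambda(t)^TH(t)\lambda(t)+g(t)^T\lambda(t)+\int_t^{t_f}\big(\omega\mu_0^Tg-\tfrac12c^TSc\big)\,ds,
\end{equation}
so that $W(t_0)=\cost_0$ and $W(t_f)=-\frac12\lambda(t_f)^TF\lambda(t_f)$. Between actions $\dot\lambda=\omega(\mu_0-\lambda)$, and the product rule and Eq.~\ref{eq:key} give
\begin{align*}
\dot W&=\tfrac12\lambda^T(\dot H-2\omega H)\lambda+\lambda^T(\dot g-\omega g+\omega H\mu_0)+\tfrac12c^TSc\\
&=\tfrac12\lambda^TQ\lambda+v^TS\lambda+\tfrac12v^TSv .
\end{align*}
At an action of user $i$, whether organic or incentivized, $W$ jumps by
\[
a_i^T\big(g+H\lambda(t^-)\big)+\tfrac12a_i^THa_i=-(Sv)_i .
\]
Adding up these changes along a path, we get
\[
W(t_f)=\cost_0+\int\big(\tfrac12\lambda^TQ\lambda+v^TS\lambda+\tfrac12v^TSv\big)\,dt-\int v^TS\,(dN+dM).
\]
Both $|\lambda|$ and $|v|$ are at most $C(1+K(t_f))$, which is square integrable by Lemma~\ref{lem:moment}, and $u$ is square integrable by assumption. Hence all terms are integrable, and by Eq.~\ref{eq:intensity} the last integral has expectation $\E\int v^TS(\lambda+u)\,dt$. When we substitute $\E W(t_f)$ for the terminal term of Eq.~\ref{eq:cost}, the terms $\frac12\lambda^TQ\lambda$ and $v^TS\lambda$ cancel, leaving
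\[
\cost(u)=\cost_0+\E\int\big(\tfrac12v^TSv-v^TSu+\tfrac12u^TSu\big)\,dt .
\]
This is Eq.~\ref{eq:square}. \qed

\section{Proof of Lemma~\ref{lem:sign}}\label{app:sign}

Reverse time and signs by setting $z(\tau)=-(H,g)(t_f-\tau)$. By Eq.~\ref{eq:key}, $z'+2\omega z=\Phi(z)$ and $z(0)=(F,0)\ge0$, where
\[
\Phi(z)=\big(Q+SG+(SG)^T+G^T(SG),\;\;Sc+G^T(Sc)-\omega g-\omega H\mu_0\big)
\]
is regarded as a polynomial in $z=-(H,g)$ through Eq.~\ref{eq:gain}. If $z\ge0$, then $SG\ge0$ and $Sc\ge0$ because $A\ge0$, and then $G\ge0$ and $c\ge0$ because $S^{-1}\ge0$. Thus $z\ge0$ implies $\Phi(z)\ge0$.

Let $y$ be the maximal forward solution of the locally Lipschitz equation $y'+2\omega y=\Phi(y)^+$ with $y(0)=z(0)$, where $^+$ denotes the entrywise positive part. Then $e^{2\omega\tau}y(\tau)$ is nondecreasing, so $y\ge0$ and $\Phi(y)^+=\Phi(y)$. By uniqueness, $y=z$ as long as both exist. Since $z$ is bounded on $[0,t_f-t_0]$, the solution $y$ cannot blow up there, and so $z=y\ge0$ on the whole interval. \qed

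\section{Proof of Proposition~\ref{prop:exist}}\label{app:exist}

If the solution exists, then $\cost\ge\cost_0$ by Lemma~\ref{lem:square}. Conversely, let $\cost$ be bounded below and suppose that the solution does not exist on $[t_0,t_f]$. The equation for $g$ is linear once $H$ is known. So both exist on an interval $(t_*,t_f]$, with $t_*\ge t_0$, on which $H$ is unbounded. By Lemma~\ref{lem:sign}, applied to closed subintervals, $H,g\le0$ and $G,c\ge0$ there.

For $s\in(t_*,t_f)$, use $u=0$ up to time $s$ and $u=v$ afterwards. This rule is admissible by Lemma~\ref{lem:moment}, and its loss up to time $s$ is nonpositive. The computation of Appendix~\ref{app:square} on $(s,t_f]$, followed by Eq.~\ref{eq:W}, gives
\[
\cost(u)\le\E W(s)\le-\tfrac12\int_s^{t_f}c^TSc\,dt .
\]
Hence $c$ is square integrable, and so integrable, on $(t_*,t_f]$. The same is true of $\tr(AG)$, because
\[
0\le\tr(AG)=-\sum_i\frac{(A^THA)_{ii}}{S_{ii}}\le2\sum_ic_i .
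\]
Now let $X$ solve $\dot X=(A-\omega I+AG)X$ with $X(t_f)=I$, and put $Y=HX$. By Eq.~\ref{eq:ode},
\[
\dot X=(A-\omega I)X-AS^{-1}A^TY,\qquad\dot Y=QX+(\omega I-A)^TY .
\]
This system is linear with constant coefficients, so $X$ and $Y$ are bounded on $(t_*,t_f]$. By Liouville's formula,
\[
\det X(t)=\exp\Big(-\int_t^{t_f}\tr(A-\omega I+AG)\,ds\Big),
\]
which is bounded away from zero. Therefore $H=YX^{-1}$ is bounded, a contradiction. \qed

\end{document}
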